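# PROCRASTINATION IN UNDISCOUNTED BANDIT GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic experimentation with background information and no discounting. Risky payoffs come from an exponential family of Lévy processes, and the prior has a continuous, positive density at the safe payoff, as normal and Gamma priors do. Under the catching-up criterion, a Markov profile is an equilibrium if and only if it satisfies the familiar best-response conditions almost everywhere and the expected time up to $T$ during which some player uses both arms is $o(\sqrt T)$. With two or more players there is no symmetric Markov perfect equilibrium, nor a symmetric Markov perfect $\varepsilon$-equilibrium for any $\varepsilon$. In particular, the closed-form equilibrium known for finite priors fails. All Markov perfect equilibria have the same average regret to leading order, and we compute it. If the prior density has a two-sided power singularity at the safe payoff, no Markov perfect equilibrium exists, even with one player.

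KEYWORDS: Strategic Experimentation, Two-Armed Bandit, Catching-Up Criterion, Markov Perfect Equilibrium.

*JEL* CLASSIFICATION NUMBERS: C73, D83.

# Introduction

We ask whether a player who is indifferent about paying for a piece of information is also indifferent about when that information arrives. In undiscounted bandit games the answer depends on the prior, and it determines which equilibria exist.

Bolton and Harris (2000) show that, with Brownian payoffs, a two-point prior and a free background signal, undiscounted best responses can be found belief by belief. Keller and Rady (2010) trace this to a separability condition on the belief dynamics. Adopting the catching-up criterion, they assert the same description of equilibria for every specification that meets the condition, including Brownian payoffs with a normal prior and Poisson payoffs with a Gamma prior. Keller and Rady (2020) prove that the resulting closed-form strategy is the unique symmetric equilibrium in Lipschitz strategies for finite priors and Lévy payoffs. They also state that this extends to the normal and Gamma specifications.

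We show that the extension fails, and we find the equilibria that remain. Separability lets a player choose the speed at which she passes through a given sequence of beliefs. The usual best-response condition minimizes her regret per unit of information. With a finite prior, minimal total regret is finite and nothing else matters. With a normal or Gamma prior, regret grows like the logarithm of the information gathered. A player who slows learning by a constant factor, at no cost per unit of information, then lowers her cumulative regret by an amount that never disappears. A player who uses both arms at once is in exactly this position.

Our main results concern exponential families of Lévy processes and priors with a continuous, positive density at the safe payoff. Theorem 1 characterizes all Markov perfect equilibria in Borel strategies: they satisfy the usual condition and are asymptotically pure. Theorem 2 shows that, with two or more players, every symmetric Markov profile admits a profitable deviation, with a gain that is unbounded across initial beliefs. Against the closed-form strategy, a player gains simply by squaring the fraction of her resource that she is meant to put on the risky arm. Propositions 1 and 2 give the growth rate of equilibrium regret and show that no equilibrium is constrained efficient.

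Such priors are a boundary case. Theorem 3 shows that the usual description is valid when the prior has zero density at the safe payoff, and that no Markov perfect equilibrium exists when the density has a two-sided power singularity there. The equilibrium sets are unchanged if catching up is replaced by comparing discounted payoffs as the discount rate vanishes.

Several ingredients are borrowed. The belief-by-belief condition is due to Bolton and Harris (2000). Treating experimentation as a change of time is standard; see Moscarini and Smith (2001). Lai (1987) showed that Bayesian regret under a continuous prior is governed by the density at ties between arms. Degenne, Garcelon and Perchet (2018) study how free observations reduce regret. Goldenshluger and Zeevi (2009) relate regret rates to the mass that a covariate puts near the point of indifference. Procrastination by free-riders appears, for a different reason, in Bonatti and Hörner (2011). To our knowledge, the selection of asymptotically pure equilibria and the non-existence results are new.

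Section 1 describes the game and Section 2 gives examples. Section 3 measures the value of delay. Section 4 treats equilibrium and efficiency, and Section 5 concludes.

## 1 The Game

There are $N\ge1$ players. At each instant, player $n$ puts a fraction $k_n\in[0,1]$ of a unit resource on the risky arm $R$. The rest goes to the safe arm $S$, which pays $s$ per unit of time. She *splits* if $0<k_n<1$. A background signal has intensity $k_0>0$. We write $K=\sum_{n=1}^Nk_n$, $K_{-n}=K-k_n$ and $M=k_0+N$.

Under a reference law $P_s$, let $X$ be a Lévy process with mean $s$ and variance $v>0$ per unit of time. Assume that $\psi(\theta)=\log E_s[e^{\theta(X_1-s)}]$ is finite on an open interval $\Theta$ containing $0$. For $\theta\in\Theta$ put $\mu=s+\psi'(\theta)$, so that $\theta$ and $\mu$ determine each other, and let
$$\ell(\mu;\tau,x)=\exp\{\theta(x-s\tau)-\tau\psi(\theta)\}.$$
Let $P_\mu$ have density $\ell(\mu;\tau,X_\tau)$ with respect to $P_s$ on $[0,\tau]$. Under $P_\mu$, the process $X$ is Lévy with mean $\mu$ and variance $\psi''(\theta)$ per unit of time. Nature draws $\mu$ from a prior $H$ that has a finite mean and puts mass on both sides of $s$.

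Given $\mu$, player $n$'s risky arm runs an independent copy of $X$ at speed $k_n$, and the background signal runs one at speed $k_0$. Everything is public. The pooled observations amount to a single copy of $X$ run at speed $k_0+K$. This is the pathwise form of separability, and we take it as the definition of the dynamics.

We call the argument $\tau$ of the pooled process *information time*. The state is $\pi_\tau=(\tau,X_\tau)$, and the posterior is $H(d\mu;\pi)\propto\ell(\mu;\pi)H(d\mu)$. The state space $\Pi$ consists of the pairs $(\tau,x)$ with $\tau\ge0$ and $\int(1+|\mu|)\ell\,dH<\infty$. From an initial state $\pi\in\Pi$, the state follows $\pi+(\tau,X_\tau)$ with $\mu$ drawn from $H(\cdot;\pi)$, and almost surely stays in $\Pi$. If $H$ has at least three support points, the state and the posterior determine each other.

A *Markov strategy* is a Borel function $\kappa_n:\Pi\to[0,1]$. A *deviation* is any $[0,1]$-valued process, indexed by information time, that is progressively measurable for the filtration of $X$. Given the actions, information time $\tau$ is reached at calendar time
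$$t(\tau)=\int_0^\tau w\,d\sigma,\qquad w=\frac1{k_0+K}.$$
The inverse of $t(\cdot)$ is written $\tau(\cdot)$ and satisfies $k_0T\le\tau(T)\le MT$. Play is thus well defined without any continuity of strategies.

Let $m(\pi)$ and $f(\pi)$ be the posterior means of $\mu$ and $s\vee\mu$. Put
$$a=f-s=E[(\mu-s)^+\mid\pi],\qquad b=f-m=E[(s-\mu)^+\mid\pi].$$
These positive numbers are the flow regrets from $S$ and from $R$. Player $n$'s regret up to calendar time $T$ is
$$R_n(T)=E\int_0^T[(1-k_n)a+k_nb]\,dt .$$
If a deviation changes this to $R_n'(T)$, its *gain* is $G(T)=R_n(T)-R_n'(T)$. As $f$ is a martingale, $G(T)$ is the increase in her expected cumulative payoff.

A Markov profile is a *Markov perfect equilibrium* (MPE) if, for every initial state, player and deviation,
$$\limsup_{T\to\infty}G(T)\le0. \tag{1}$$
This is the catching-up criterion; see Gale (1967). Replacing $0$ by $\varepsilon$ defines a Markov perfect $\varepsilon$-equilibrium.

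The gain in total payoff discounted at rate $r$ is $\hat G(r)=\int_0^\infty re^{-rT}G(T)\,dT$. So (1) implies the *vanishing-discount criterion*
$$\limsup_{r\downarrow0}\hat G(r)\le0. \tag{2}$$
We prove sufficiency under (1) and necessity under (2), using only Markov deviations for the latter. Our results therefore hold under either criterion.

The *incentive to experiment* is $I=a/(b-a)$ if $b>a$, and $I=\infty$ otherwise. An action profile is a *static equilibrium* at $\pi$ if, for each $n$,
$$k_n=0\ \text{ when } I<k_0+K_{-n},\qquad k_n=1\ \text{ when } I>k_0+K_{-n}. \tag{3}$$
This is the condition of Bolton and Harris (2000). For $N\ge2$, its symmetric solution is
$$\kappa^\dagger=\min\Big\{1,\ \Big(\frac{I-k_0}{N-1}\Big)^+\Big\}.$$

We distinguish three kinds of prior.

- $H$ is *regular* if near $s$ it has a density $h$ that is continuous and positive at $s$. We then put $\gamma=0$ and $\eta=h(s)$.
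- $H$ is *thick* if near $s$ it has a density with $|\mu-s|^\gamma h(\mu)\to\eta\in(0,\infty)$ as $\mu\to s$, for some $\gamma\in(0,1)$.
- $H$ is *thin* if $H\{0<|\mu-s|\le\varepsilon\}=o(\varepsilon)$ as $\varepsilon\downarrow0$.

Since $\ell$ is positive and continuous in $\mu$, every posterior is of the same kind as the prior.

## 2 Examples

### 2.1 Brownian payoffs, normal prior

Here $\psi(\theta)=v\theta^2/2$ and $\mu$ is the drift. Every normal prior is regular.

### 2.2 Poisson payoffs, Gamma prior

Here $s>0$, $\psi(\theta)=s(e^\theta-1-\theta)$ and $v=s$, and $\mu=se^\theta$ is the arrival rate. Every Gamma prior is regular.

### 2.3 Other specifications

The reference process may combine a Brownian part with jumps of both signs, provided that it has exponential moments near zero. Priors need not be conjugate: a uniform prior on an interval around $s$ is regular. A prior with finite support is thin. With Brownian payoffs, the law of $s+Y^3$ for a standard normal $Y$ is thick, with $\gamma=2/3$.

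## 3 The Value of Delay

In the proofs we fix an initial state, call its posterior $H$, and measure $\tau$ and $X$ from there. We also choose units so that $s=0$ and $v=1$. For a regular prior, a regret of $\eta$ in these units is a regret of $v\,h(s)$ in the original ones. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 3.1 Regret per unit of information

Fix player $n$ and the others' Markov strategies. If she chooses $k$, her regret per unit of information is $c=w[(1-k)a+kb]$. Substituting $k=1/w-k_0-K_{-n}$ gives
$$c=b-a+w\Delta_n,\qquad \Delta_n=a-(k_0+K_{-n})(b-a). \tag{4}$$
Note that
$$\Delta_n\ge a\ \text{ if } b\le a,\qquad \Delta_n=\frac{b\,(I-k_0-K_{-n})}{1+I}\ \text{ if } b>a. \tag{5}$$
Thus (3) says exactly that $k_n$ minimizes $c$. One minimizer is $k^*=\mathbf 1\{\Delta_n>0\}$, and we attach a star to the quantities it induces. For every action,
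$$c\ge\frac{a\wedge b}{M},\qquad\text{while}\qquad c^*\le\frac{a\wedge b}{k_0}. \tag{6}$$
The second bound follows by trying $k=0$ and $k=1$.

We mark the quantities induced by a deviation with a prime. A deviation leaves the path $\tau\mapsto\pi_\tau$ unchanged, and hence also $K_{-n}$ and $\Delta_n$ as functions of $\tau$. Since $R_n(T)=E\int_0^{\tau(T)}c\,d\tau$, we have $G=B-L$, where
$$B(T)=E\int_{\tau'(T)}^{\tau(T)}c\,d\tau,\qquad L(T)=E\int_0^{\tau'(T)}(c'-c)\,d\tau. \tag{7}$$
The first integral is oriented. The Bellman equation accounts for $L$. The term $B$ is the regret that the deviation pushes beyond the horizon.

Put $\rho(\tau)=E[a_\tau\wedge b_\tau]$. If $c=c^*$ almost everywhere, then (6) gives
$$|B(T)|\le\frac1{k_0}\int_{k_0T}^{MT}\rho(\tau)\,d\tau. \tag{8}$$
Also, $t(\tau(T))-t(\tau'(T))=\int_0^{\tau'(T)}(w'-w)\,d\tau$, and $t(\cdot)$ has slope at least $1/M$. Hence, for any deviation,
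$$|\tau(T)-\tau'(T)|\le M\int_0^{MT}|w-w'|\,d\tau. \tag{9}$$

### 3.2 Beliefs in the long run

Write $Z_\tau=X_\tau/\sqrt\tau$. Choose $\delta>0$ such that $\frac12\le\psi''\le2$ on $[-\delta,\delta]$. For a regular or thick prior, take $\delta$ so small that also $h(\mu)\le2\eta|\mu|^{-\gamma}$ when $|\theta|\le\delta$. By convexity of $\psi$,
$$\tfrac12|\theta|\le|\mu|\le2|\theta|\ \text{ and }\ \psi(\theta)\ge\tfrac14\theta^2\quad(|\theta|\le\delta),\qquad \psi(\theta)\ge\tfrac14\delta|\theta|\quad(|\theta|>\delta). \tag{10}$$

**Lemma 1.** *For every prior, $\rho(\tau)\to0$. For a regular prior $\rho(\tau)=O(1/\tau)$, and for a thin prior $\rho(\tau)=o(1/\tau)$.*

*Proof.* Let $\zeta\ge0$. For $\mu>0$, the form of $\ell$ gives $P_\mu(Z_\tau\le-\zeta)\le e^{-\zeta\sqrt\tau\theta-\tau\psi(\theta)}$. A symmetric bound holds for $\mu<0$. Bound $a\wedge b$ by $a$ on $\{Z_\tau\le-\zeta\}$ and by $b$ on $\{Z_\tau\ge\zeta\}$. Then (10) yields
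$$E[a_\tau\wedge b_\tau;|Z_\tau|\ge\zeta]\le\int_{|\theta|\le\delta}|\mu|\,e^{-\zeta\sqrt\tau|\mu|/2-\tau\mu^2/16}\,dH+e^{-\delta^2\tau/4}E|\mu|. \tag{11}$$
Take $\zeta=0$. The right-hand side tends to zero by dominated convergence. Moreover, $\tau$ times the integral is at most
$$\sum_{j\ge1}j\,e^{-(j-1)^2/16}\,\sqrt\tau\,H\{0<|\mu|\le j/\sqrt\tau\}.$$
For a regular or thin prior, $H\{0<|\mu|\le\varepsilon\}/\varepsilon$ is bounded, so the sum is bounded. For a thin prior it tends to zero by dominated convergence. ∎

For $\gamma\in[0,1)$, let $q(z)=\int|y|^{-\gamma}\phi(y-z)\,dy$. Let $Q_z$ be the law with density $|y|^{-\gamma}\phi(y-z)/q(z)$, and put $A(z)=\int y^+\,dQ_z$. The function $A$ is positive and increasing, and $A(z)/A(-z)$ increases strictly from $0$ to $\infty$. For each $i>0$, therefore, the equation
$$A(z)=i\,[A(-z)-A(z)]$$
has a unique solution $z(i)$. It is negative, continuous and strictly increasing in $i$. When $\gamma=0$, we have $q=1$, $A(z)=\phi(z)+z\Phi(z)$ and $A(-z)-A(z)=-z$.

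Part (i) of the next lemma is a computation of Bernstein–von Mises type.

**Lemma 2.** *Let the prior be regular or thick, and let $\tau\to\infty$.*

*(i) Uniformly for $z$ in bounded sets, the pair $(\tau,z\sqrt\tau)$ eventually lies in $\Pi$, and at this state*
$$\sqrt\tau a\to A(z),\qquad\sqrt\tau b\to A(-z),\qquad\tau^{\frac{1-\gamma}2}\!\int\ell\,dH\to\frac{\eta\,q(z)}{\phi(z)}.$$
*The posterior probability of $\{|\mu|\le\tau^{-1/2}\}$ tends to $Q_z[-1,1]$, with the same uniformity.*

*(ii) For large $\tau$, at all states $(\tau,x)$, we have $a\wedge b\le2A(0)/\sqrt\tau$ and $a\vee b\ge A(0)/(2\sqrt\tau)$.*

*(iii) For $0<i\le i'<\infty$,*
$$\tau^{\frac{1-\gamma}2}P(i\le I_\tau\le i')\to\eta\int_{z(i)}^{z(i')}q(z)\,dz .$$
*The same holds with strict inequalities.*

*(iv) Let the prior be regular. Let $u(a,b)$ be homogeneous of degree one and continuous off finitely many rays, with $0\le u\le C(a\wedge b)$ for some $C$. Then*
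$$\tau E[u(a_\tau,b_\tau)]\to\eta\int u(A(z),A(-z))\,dz.$$

*Proof.* (i) Once $|z|\sqrt\tau\le\delta\tau/8$, (10) gives $\ell\le e^{-\delta^2\tau/8}$ on $\{|\theta|>\delta\}$. This region thus contributes an exponentially small amount to $\int(1+\sqrt\tau|\mu|)\ell\,dH$.

On $\{|\theta|\le\delta\}$, substitute $y=\sqrt\tau\mu$. The measure $\tau^{(1-\gamma)/2}\ell\,dH$ has density $\tau^{-\gamma/2}h(y/\sqrt\tau)e^{z\sqrt\tau\theta-\tau\psi(\theta)}$ in $y$. This converges pointwise to
$$\eta|y|^{-\gamma}e^{zy-y^2/2}=\eta|y|^{-\gamma}\phi(y-z)/\phi(z),$$
and it is at most $2\eta|y|^{-\gamma}e^{2|z||y|-y^2/16}$. Integrate against $1$, $y^+$, $y^-$ and $\mathbf 1\{|y|\le1\}$, and use dominated convergence. The argument applies along any convergent sequence of values of $z$, which gives uniformity.

(ii) The posteriors have monotone likelihood ratios in $x$. So $a$ increases and $b$ decreases in $x$, and $I$ is nondecreasing in $x$. Compare with the state $(\tau,0)$ and use (i).

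(iii) For a bounded interval $J$ we have $P(Z_\tau\in J)=E_s[\mathbf 1\{Z_\tau\in J\}\int\ell\,dH]$. Under $P_s$, the variable $Z_\tau$ is asymptotically standard normal. Hence (i) gives $\tau^{(1-\gamma)/2}P(Z_\tau\in J)\to\eta\int_Jq$. By (i) and the monotonicity of $I$, for any $\varepsilon>0$ and large $\tau$, the event in question contains $\{z(i)+\varepsilon\le Z_\tau\le z(i')-\varepsilon\}$. It is also contained in $\{z(i)-\varepsilon\le Z_\tau\le z(i')+\varepsilon\}$. Let $\varepsilon\downarrow0$.

(iv) We have
$$\tau E[u;|Z_\tau|<\zeta]=E_s\Big[u(\sqrt\tau a,\sqrt\tau b)\,\sqrt\tau\!\int\ell\,dH;\ |Z_\tau|<\zeta\Big].$$
By (i) and the central limit theorem, this tends to $\eta\int_{-\zeta}^\zeta u(A(z),A(-z))\,dz$. Indeed, the integrand is bounded, and only finitely many values of $z$ correspond to rays of discontinuity. By (11), the remainder is at most $2C\eta\int|y|e^{-\zeta|y|/2}dy+o(1)$. Let $\zeta\to\infty$. ∎

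For a regular prior, (iv) gives $\tau\rho(\tau)\to\eta\int A(-|z|)\,dz=\eta/2$. By (6), every strategy then has $R_n(T)\to\infty$. So the infinite-horizon integral of payoff shortfalls equals $-\infty$ for all strategies in Examples 2.1 and 2.2. It cannot rank them, and a criterion such as (1) or (2) is needed.

### 3.3 Slowing down

The next lemma bounds the benefit of experimenting less. It does not assume that anyone is optimizing.

**Lemma 3.** *Let the prior be regular or thick. There is $g_0>0$, depending only on $N$, $k_0$ and $\gamma$, such that for all large $T$, every Markov profile and every deviation $k'\le k_n$,*
$$B(T)\ge\frac{g_0}{\sqrt T}\int_{k_0T/2}^{k_0T}E\big[(k_n-k')_\sigma\,\mathbf 1\{k_0\le I_\sigma\le M\}\big]\,d\sigma .$$

*Proof.* We have $w'-w\ge(k_n-k')/M^2\ge0$. Since $t(\cdot)$ has slope at most $1/k_0$,
$$\tau(T)-\tau'(T)\ge k_0\int_0^{\tau'(T)}(w'-w)\,d\sigma\ge\frac{k_0}{M^2}\int_{k_0T/2}^{k_0T}(k_n-k')\,d\sigma .$$
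Put $\lambda=2M/k_0$. For each $\sigma$ in the last range of integration, $[\tau'(T),\tau(T)]\subset[\sigma,\lambda\sigma]$. By (6), therefore,
$$B(T)\ge\frac{k_0}{M^3}\int_{k_0T/2}^{k_0T}E\Big[(k_n-k')_\sigma\inf_{\sigma\le\tau\le\lambda\sigma}(a_\tau\wedge b_\tau)\Big]d\sigma. \tag{12}$$

Condition on a history up to a large $\sigma$ with $k_0\le I_\sigma\le M$. By Lemma 2(i) and the monotonicity of $I$, we have $|Z_\sigma|\le\zeta_0:=|z(k_0)|+1$. So the posterior probability that $|\mu|\le\sigma^{-1/2}$ is at least $p_0:=\frac12\min_{|z|\le\zeta_0}Q_z[-1,1]$.

Given any such $\mu$, the process has variance at most $2$ per unit of time. By Kolmogorov's inequality, with probability at least $\frac12$,
$$|X_\tau-X_\sigma-\mu(\tau-\sigma)|\le2\sqrt{\lambda\sigma}\quad\text{for all }\tau\in[\sigma,\lambda\sigma].$$
On this event $|Z_\tau|\le\zeta_1:=\zeta_0+\lambda+2\sqrt\lambda$ throughout the interval. By Lemma 2(i) and $\lambda\sigma\le2MT$, the infimum in (12) is then at least $A(-\zeta_1)/(2\sqrt{2MT})$. The claim follows with $g_0=k_0p_0A(-\zeta_1)/(4M^3\sqrt{2M})$. ∎

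## 4 Markov Equilibria and Efficiency

Consider two conditions on a Markov profile.

**(S)** From every initial state, almost surely, the actions form a static equilibrium at almost all times.

**(P)** From every initial state, the expected amount of time in $[0,T]$ during which at least one player splits is $o(\sqrt T)$.

Because $1/M\le w\le1/k_0$, each condition means the same in calendar time as in information time.

### 4.1 Best responses

**Lemma 4.** *For every prior, every MPE satisfies (S).*

*Proof.* Let $\hat R(r)=E\int_0^\infty c\,e^{-rt(\tau)}d\tau$ be player $n$'s discounted regret. By (6) and Lemma 1, the deviation $k^*$ has discounted regret at most $k_0^{-1}\int_0^\infty\rho(\tau)e^{-r\tau/M}d\tau=o(1/r)$. Hence (2) forces $\hat R(r)=o(1/r)$.

Now let $k'=k^*$ up to information time $\tau_1$, and $k'=k_n$ afterwards. Then $|t-t'|\le\tau_1/k_0$, and
$$\hat G(r)=E\int_0^\infty c\,(e^{-rt}-e^{-rt'})\,d\tau+E\int_0^{\tau_1}(c-c^*)e^{-rt'}d\tau .$$
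The first term is at most $(e^{r\tau_1/k_0}-1)\hat R(r)=o(1)$ in absolute value. The second tends to $E\int_0^{\tau_1}(c-c^*)\,d\tau$, which must therefore vanish. As $\tau_1$ is arbitrary, $c=c^*$ almost everywhere. ∎

### 4.2 Markov perfect equilibria

**Theorem 1.** *Let the prior be regular. A Markov profile is an MPE if and only if it satisfies (S) and (P).*

*Proof.* For $0<\varepsilon<k_0\wedge1$, let $F^\varepsilon_\tau$ be the event that $|I_\tau-k_0-j|\le\varepsilon$ for some $j\in\{0,\dots,N-1\}$. By Lemma 2(iii),
$$\limsup_{u\to\infty}\frac1{\sqrt u}\int_0^uP(F_\tau^\varepsilon)\,d\tau\le\omega(\varepsilon):=2\eta\sum_{j=0}^{N-1}[z(k_0+j+\varepsilon)-z(k_0+j-\varepsilon)], \tag{13}$$
and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

*Necessity.* Lemma 4 gives (S). Let player $n$ deviate to $S$ whenever $\Delta_n=0$. By (4) we have $L=0$, so $G=B\ge0$. Criterion (2) now gives
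$$\int_0^{2T}B(u)\,du\le2eT\,\hat G\big(1/(2T)\big)=o(T).$$

Put $p_n(\sigma)=E[k_{n,\sigma}\mathbf 1\{\Delta_{n,\sigma}=0\}]$. Since $\Delta_n=0$ implies $k_0\le I\le M$, Lemma 3 gives $B(u)\ge g_0u^{-1/2}\int_{k_0u/2}^{k_0u}p_n$ for large $u$. Integrate this over $u\in[T/2,2T]$. Each $\sigma\in[k_0T/2,k_0T]$ is counted for all $u\in[\sigma/k_0,2\sigma/k_0]$, an interval of length at least $T/2$. It follows that $\int_{k_0T/2}^{k_0T}p_n=o(\sqrt T)$. Summing over dyadic intervals yields $\int_0^up_n=o(\sqrt u)$ for every $n$.

In a static equilibrium, every player $i$ who splits has $\Delta_i=0$. If player $n$ splits, then $I-k_0=K_{-n}$. This is an integer in $\{0,\dots,N-1\}$ plus the actions of the other players who split. So either $F^\varepsilon_\tau$ occurs or $\sum_ik_i\mathbf 1\{\Delta_i=0\}>\varepsilon$. For almost all $\tau$, therefore,
$$P(\text{someone splits at }\tau)\le P(F^\varepsilon_\tau)+\frac1\varepsilon\sum_ip_i(\tau).$$
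Integrate, apply (13) and let $\varepsilon\downarrow0$. This proves (P).

*Sufficiency.* Assume (S) and (P), and take any deviation by player $n$. By (4) and (S),
$$c'-c=|\Delta_n|\,|w'-w|\ge0$$
almost everywhere. So $L(T)$ increases to a limit $L(\infty)\in[0,\infty]$. By (8) and Lemma 1, $B$ is bounded. If $L(\infty)=\infty$, then $G(T)\to-\infty$ and we are done.

Suppose $L(\infty)<\infty$. If nobody splits and $F^\varepsilon_\tau$ does not occur, then $K_{-n}$ is an integer and $|I-k_0-K_{-n}|>\varepsilon$. By (5), $|\Delta_n|\ge\varepsilon(a\vee b)/(1+M)$. By Lemma 2(ii), there is thus a constant $C_\varepsilon$ such that, for large $\tau$ and almost everywhere,
$$|w'-w|\le C_\varepsilon\sqrt\tau\,(c'-c)+\frac1{k_0}\mathbf 1\{\text{someone splits}\}+\frac1{k_0}\mathbf 1_{F^\varepsilon_\tau}.$$
Since $L(\infty)<\infty$, dominated convergence gives $E\int_0^u\sqrt\tau(c'-c)\,d\tau=o(\sqrt u)$. Using (P) and (13), and then letting $\varepsilon\downarrow0$, we obtain $E\int_0^u|w'-w|\,d\tau=o(\sqrt u)$.

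By (9), $E|\tau(T)-\tau'(T)|=o(\sqrt T)$. By (6) and Lemma 2(ii), $c$ is bounded on $[k_0T,MT]$ by a constant times $T^{-1/2}$. Hence $B(T)\to0$ and $G(T)\to-L(\infty)\le0$. ∎

Equilibria exist. Let player $n$ use $R$ if $I>k_0+n-1$, and $S$ otherwise. Nobody splits, and (3) holds at every state. The intensity of experimentation is
$$K^\circ(I)=\#\{n\in\{1,\dots,N\}:I>k_0+n-1\}.$$

In contrast, suppose that someone splits whenever $I$ lies in a given interval of positive length. By Lemma 2(iii), the expected time spent splitting is at least of order $\sqrt T$, so the profile is not an MPE. In Figure 1 of Keller and Rady (2010), the horizontal sections thus survive, while no sloping section can be followed permanently.

### 4.3 Symmetric profiles

Write $h(s;\pi)$ for the posterior density at $s$.

**Theorem 2.** *Let $N\ge2$ and let the prior be regular. There is $g>0$, depending only on $N$ and $k_0$, with the following property. Against any symmetric Markov profile, and from any initial state $\pi$, each player has a Markov deviation with*
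$$\liminf_{T\to\infty}G(T)\ge g\,v\,h(s;\pi).$$
*Against $\kappa^\dagger$, the deviation $(\kappa^\dagger)^2$ achieves this and has $G(T)\ge0$ for all $T$. Since $\sup_\pi h(s;\pi)=\infty$, there is no symmetric Markov perfect $\varepsilon$-equilibrium for any finite $\varepsilon$.*

*Proof.* Let $J=\{\frac13\le\kappa^\dagger\le\frac23\}$, a subset of $\{k_0\le I\le M\}$. By Lemma 2(iii),
$$\int_{k_0T/2}^{k_0T}P(\pi_\tau\in J)\,d\tau\sim d\,\eta\sqrt T, \tag{14}$$
where $d>0$ depends only on $N$ and $k_0$. Put $g=g_0d/12$.

Suppose first that all players use $\kappa^\dagger$. Its square differs from it only where $\Delta_n=0$, so $L=0$ and $G=B\ge0$. On $J$ we have $\kappa^\dagger-(\kappa^\dagger)^2\ge\frac16$. Lemma 3 and (14) give $\liminf G\ge2g\eta$.

Now let all players use an arbitrary Markov strategy $\kappa$, and put $\Lambda(u)=E\int_u^\infty(c-c^*)\,d\tau$.

**Case 1:** $\Lambda(0)=\infty$. The gain from $k^*$ is
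$$E\int_0^{\tau(T)}(c-c^*)\,d\tau+E\int_{\tau^*(T)}^{\tau(T)}c^*\,d\tau .$$
The first term tends to infinity. The second is bounded, by (6) and Lemma 1.

**Case 2:** $\Lambda(0)<\infty$. Then $\Lambda(u)\to0$. Let $k'=0$ when $\pi_\tau\in J$ and $\tau\ge\tau_1$, and let $k'=\kappa$ otherwise. On $J$, (5) reads
$$\Delta_n=(N-1)\,b\,(\kappa^\dagger-\kappa)/(1+I).$$
The deviation raises $c$ only where $\Delta_n>0$, and there $\kappa<\frac23$. At such states, (4) gives $c'-c\le\Delta_n/k_0$ and $c-c^*\ge\Delta_n/(3M^2)$. Hence $L(T)\le3M^2\Lambda(\tau_1)/k_0$ for all $T$. Choose $\tau_1$ so that this is at most $g\eta$.

On $J\cap\{\kappa<\frac16\}$ we have $\Delta_n\ge(a\vee b)/[6(1+M)]$. By Lemma 2(ii), $c-c^*$ is there at least a positive constant times $\tau^{-1/2}$ for large $\tau$. The expected time spent in this set during $[k_0T/2,k_0T]$ is therefore $O(\sqrt T\,\Lambda(k_0T/2))=o(\sqrt T)$. So (14) remains true with $J\cap\{\kappa\ge\frac16\}$ in place of $J$. Lemma 3 gives $\liminf B\ge2g\eta$, and hence $\liminf G\ge g\eta$.

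Finally, the posterior density at $0$ in state $(\tau,0)$ is $\eta/\int\ell\,dH$. By Lemma 2(i), this is asymptotic to $\phi(0)\sqrt\tau$, which is unbounded. ∎

The deviation $(\kappa^\dagger)^2$ is a Lipschitz function of $\kappa^\dagger$. Restricting the players to Lipschitz strategies therefore does not rescue the closed-form solution.

### 4.4 The cooperative problem and constrained efficiency

Let $\bar R(T)$ be the players' average regret. Average regret per unit of information is
$$\bar c=w\Big[a+\frac KN(b-a)\Big]=\frac{b-a}N+w\Big[a-\frac{k_0}N(b-a)\Big]. \tag{15}$$
In the next result, $z(i)$ is the solution of $\phi(z)+z\Phi(z)+iz=0$, and $z_j=z(k_0+j)$.

**Proposition 1.** *Let the prior be regular. In every MPE, $\bar R(T)\sim C_N\,v\,h(s)\log T$, where*
$$C_N=\frac1{2(k_0+N)}+\frac12\sum_{j=0}^{N-1}\frac{\Phi(z_j)-(k_0+j-k_0/N)\,z_j^2}{(k_0+j)(k_0+j+1)}.$$
*For a cooperative, it is catching-up optimal to choose $K=N$ when $I>k_0/N$ and $K=0$ otherwise. This gives $\bar R(T)\sim C_N^*\,v\,h(s)\log T$, where, with $z^*=z(k_0/N)$,*
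$$C_N^*=\frac{\Phi(z^*)}{2k_0}+\frac{\Phi(-z^*)}{2(k_0+N)}.$$
*For $N\ge2$, we have $C_N>C_N^*$.*

*Proof.* Let $\bar c^{\,\circ}$ be (15) evaluated at $K=K^\circ(I)$. A static equilibrium in which nobody splits has $K=K^\circ(I)$ unless $I-k_0\in\{0,\dots,N-1\}$. By (S), (P) and Lemma 2(iii), the expected time up to $u$ with $K\ne K^\circ(I)$ is thus $o(\sqrt u)$.

Both $\bar c$ and $\bar c^{\,\circ}$ are $O(\tau^{-1/2})$, by (6) and Lemma 2(ii). Hence $E\int_u^{2u}|\bar c-\bar c^{\,\circ}|\,d\tau\to0$, and so $E\int_0^u|\bar c-\bar c^{\,\circ}|\,d\tau=o(\log u)$.

Put $z_{-1}=-\infty$ and $z_N=\infty$. Lemma 2(iv) gives $\tau E[\bar c^{\,\circ}_\tau]\to\eta C_N$, where
$$C_N=\sum_{K=0}^N\int_{z_{K-1}}^{z_K}u_K(z)\,dz,\qquad u_K(z)=\frac{A(z)-Kz/N}{k_0+K}.$$
As $k_0T\le\tau(T)\le MT$, the stated growth rate follows.

To evaluate $C_N$, note that $\frac12[\Phi(z)/(k_0+K)+z\,u_K(z)]$ is an antiderivative of $u_K$. Also, by (15),
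$$u_j(z_j)-u_{j+1}(z_j)=\frac{-z_j\,(k_0+j-k_0/N)}{(k_0+j)(k_0+j+1)}.$$
Collecting the boundary terms gives the formula.

The cooperative problem is the one-player game with action $K/N$ and background intensity $k_0/N$. If $R^1$ denotes regret in that game, then $\bar R(T)=R^1(NT)/N$. Theorem 1 with one player proves that the cut-off rule is optimal, and the formula for $C_1$ yields $C_N^*$. By (15), the cooperative's integrand is pointwise minimal in $K$. For $N\ge2$ it is strictly below the equilibrium integrand on $(z^*,z_0)$. ∎

The ratio $C_N/C_N^*$ depends only on $N$ and $k_0$. It is the same for all regular priors, all payoff processes in our class and all Markov perfect equilibria.

Keller and Rady (2010) identify the constrained-efficient equilibrium with the profile that maximizes experimentation among static equilibria at each belief. For $N\ge2$, that profile splits whenever $k_0+\frac12<I<k_0+1$, so it violates (P). No other equilibrium takes its place.

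**Proposition 2.** *Let $N\ge2$ and let the prior be regular. For every MPE and every initial state, there is another MPE whose average regret $\bar R'$ satisfies $\lim_{T\to\infty}[\bar R(T)-\bar R'(T)]>0$.*

*Proof.* Consider the states with $\tau\le\tau_1$ and $k_0+\frac12<I<k_0+1$ at which the given profile is a static equilibrium without splitting. At these states $K=1$. By Lemma 2(iii), (S) and (P), they are visited for a positive expected time if $\tau_1$ is large.

At these states, let two players choose $I-k_0$ and let the rest use $S$. This is a static equilibrium with $K>1$. By (15), it has a strictly smaller $\bar c$. The new profile still satisfies (S) and (P), so it is an MPE.

By (9), the two information clocks differ by a bounded amount. Since $\bar c=O(\tau^{-1/2})$, the analogue of $B(T)$ tends to zero. The difference in average regret thus converges to $E\int_0^{\tau_1}(\bar c-\bar c')\,d\tau>0$. ∎

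### 4.5 Thin and thick priors

**Theorem 3.** *Let $N\ge1$. If the prior is thin, a Markov profile is an MPE if and only if it satisfies (S). If the prior is thick, no MPE exists.*

*Proof.* In both cases (S) is necessary, by Lemma 4. For a thin prior, (S) gives $L\ge0$ for every deviation, while (8) and Lemma 1 give $B(T)\to0$. So (S) is sufficient.

Let the prior be thick, and take a profile that satisfies (S). For $0<\varepsilon<1$, put
$$J_\varepsilon=\{M-1<I<M-1+\varepsilon\}.$$
On $J_\varepsilon$ all players use $R$ almost everywhere. By Lemma 2(iii), $P(\pi_\tau\in J_\varepsilon)\sim p_\varepsilon\tau^{(\gamma-1)/2}$ for some $p_\varepsilon>0$.

Let one player deviate to $S$ on $J_\varepsilon$. Lemma 3 gives
$$B(T)\ge(g_1p_\varepsilon+o(1))\,T^{\gamma/2},$$
where $g_1>0$ does not depend on $\varepsilon$.

On $J_\varepsilon$ we have $0<\Delta_n\le\varepsilon(b-a)=\varepsilon a/I\le\varepsilon(a\wedge b)/k_0$. By (4) and Lemma 2(ii), $c'-c\le2A(0)\varepsilon/(k_0^2\sqrt\tau)$ there for large $\tau$. Integrating up to $MT$ gives
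$$L(T)\le(g_2\,\varepsilon\,p_\varepsilon+o(1))\,T^{\gamma/2},$$
where $g_2<\infty$ does not depend on $\varepsilon$. For $\varepsilon<g_1/g_2$ we obtain $G(T)\to\infty$, which violates both (1) and (2). ∎

## 5 Concluding Remarks

Separability makes the belief-by-belief condition necessary for equilibrium. Whether it is sufficient depends on the prior near the safe payoff. Under a thin prior, delay is worth nothing in the limit. Under a regular prior it is worth a finite amount, which is enough to break every lasting indifference against experimentation. Under a thick prior it is worth an unbounded amount, and overturns even strict static preferences.

This limits the use of discrete priors as approximations. With two or more players, $\kappa^\dagger$ is an equilibrium for every finite approximation of a normal prior that has mass on both sides of $s$. For the normal prior itself, no symmetric Markov profile is even an $\varepsilon$-equilibrium. The players' roles must differ, although they may change over time.

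We have not classified priors outside the three classes, such as densities with different exponents on the two sides of $s$. Nor do we study limits of equilibria of discounted games. Theorem 2 implies that, under a regular prior, any symmetric Markov profile obtained as such a limit fails to be an equilibrium of the undiscounted game.
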